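# A Finite Calculus for the Laws of d-Separation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A finite list of first-order axioms, written in terms of independence alone, is shown to derive every valid law of d-separation. A law may quantify universally over nodes and over sets of unbounded size, and may assert or deny the existence of sets which satisfy given independencies. This covers inference rules as well as rules about adjacency and conditional adjacency. The finite models of the axioms are exactly those of influence diagrams. When no set is required to be a singleton, the axioms yield a terminating forward procedure for drawing the consequences of independence statements. No effective system of sound axioms is complete for all ∀∃ sentences.

## INTRODUCTION

An influence diagram, or simply a diagram, is a finite directed acyclic graph. It satisfies the statement $I(X,Z,Y)$ when $Z$ d-separates $X$ from $Y$. The resulting relation obeys the axioms of Table 1, where the sets may overlap. Juxtaposition denotes union and binds more tightly than $\cap$ and $-$. One consequence of the table, used freely below, is that $I(X,Z,Y)$ and $I(XZ,Z,YZ)$ are equivalent.

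| Axiom | Statement |
|---|---|
| Reflexivity | $X\subseteq Z\Rightarrow I(X,Z,Y)$ |
| Relative Disjunction | $I(X,Z,Y)\Rightarrow X\cap Y\subseteq Z$ |
| Symmetry | $I(X,Z,Y)\Rightarrow I(Y,Z,X)$ |
| Decomposition | $I(X,Z,YW)\Rightarrow I(X,Z,Y)$ |
| Weak Union | $I(X,Z,YW)\Rightarrow I(X,ZY,W)$ |
| Contraction | $I(X,Z,Y)\wedge I(X,ZY,W)\Rightarrow I(X,Z,YW)$ |

Table 1: semi-graphoid axioms

Theorem 1 of [Verma and Pearl, 1988] offers axioms to characterize the finite dependency models which come from diagrams. Its authors point out that these axioms do not serve as inference rules and leave the membership problem unsolved. A later characterization uses an auxiliary ordering of the variables [Sadeghi, 2017]. It was suggested early on that an unbounded number of ordinary rules would be needed [Geiger, 1987; Pearl, 1988], and in fact no set of quantifier-free clauses characterizes diagrams [Li, 2008]. For probabilistic independence, complete inference systems are known for special kinds of statements, such as causal input lists, marginal statements and saturated statements [Geiger and Pearl, 1988; 1993].

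A characterization tests one finite model at a time. It need not supply a proof of a general fact whose sets may have any size. The present paper gives axioms which are complete in this second, deductive sense as well.

The language is as follows. Upper case variables range over sets and lower case variables over singletons. Terms are formed from these, $\emptyset$ and the universe $U$ by the Boolean operations. Inclusions count as equations. A *positive formula* is built from independence statements and equations by $\wedge$, $\vee$ and existential quantification over upper case variables. A *law* is the universal closure of a Boolean combination of positive formulas. It is *valid* if it holds in every diagram.

Every Horn or disjunctive inference rule is a law. Laws may also use, in premises and in conclusions, the relations of adjacency and conditional adjacency of [Verma and Pearl, 1988], since these are the negations of the positive formulas

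$$\exists S\; I(a,\,S-ab,\,b)\qquad\text{and}\qquad \exists S\; I(a,\,Sc-ab,\,b).$$

A sentence is *derivable* if it has a first-order proof from the given axioms and those of Boolean algebra. A *model* is a Boolean algebra, possibly infinite, with a ternary relation $I$. Its elements are called sets and its atoms singletons. Thus a finite model is an ordinary dependency model. The empty diagram and the one-element algebra are allowed. By Gödel's completeness theorem, a sentence is derivable exactly when it holds in all models of the axioms.

The two senses of completeness differ. If every axiom of a characterization is weakened by the hypothesis that each nonempty set contains a singleton, then the finite models are unchanged, yet not even symmetry remains derivable. The main result, Theorem 1, is that Tables 1 and 2 derive all valid laws. A characterization of diagrams is a special case of its proof, which relies on none of the earlier characterizations.

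## D-SEPARATION AXIOMS

Four abbreviations are needed, each defined from $I$ alone.

- A true statement $I(X,Z,Y)$ is *maximal* if it becomes false whenever $X$ or $Y$ or both are enlarged. Table 1 then gives $X\cap Y=Z$. The set $XY$ is its *support*.
- Two sets are *orthogonal*, written $A\perp B$, if $I(A,A\cap B,B)$.
- A set $B$ is *self-contained* if $I(X,Z,Y)$ always implies $I(X\cap B,Z\cap B,Y\cap B)$. This inference is called *restriction* to $B$.
- A set is *initial* if it is self-contained and orthogonal to the support of every maximal statement.

Initial sets take the place of ancestral sets, that is, sets which contain the parents of their members. Orthogonality is the relation underlying the lattice models of [Andersson and Perlman, 1993], and restriction is akin to the ordered downward stability of [Sadeghi, 2017].

| Axiom | Statement |
|---|---|
| Composition | $I(X,Z,Y)\wedge I(X,Z,W)\Rightarrow I(X,Z,YW)$ |
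| Intersection† | $I(X,ZW,Y)\wedge I(X,ZY,W)\Rightarrow I(X,Z,YW)$ |
| Collision† | $I(X,Z,Y)\wedge I(X,ZYV,W)\wedge I(Y,ZXW,V)\Rightarrow I(X,ZVW,Y)$ |
| Exchange† | $I(T,XYZ,VW)\wedge I(X,ZTV,Y)\wedge I(X,ZW,Y)\Rightarrow I(X,ZTW,Y)$ |
| Extension | If $I(X,Z,Y)$, then some maximal $I(X',Z,Y')$ with $X\subseteq X'$ and $Y\subseteq Y'$ has an initial support. |
| Weak Transitivity† | $I(X,Z,Y)\wedge I(X,Zs,Y)\Rightarrow I(X,Z,s)\vee I(s,Z,Y)$ |
| Ordering | If $K\neq\emptyset$, then there are $s\subseteq K$ and $B$ such that $K\cap B=K-s$ and both $B$ and $Bs$ are initial. |

Table 2: d-separation axioms († distinct letters denote disjoint sets, except that $V$ and $W$ may overlap in exchange)

Table 1 and the first four lines of Table 2 will be called the *Horn axioms*.

Two standard forms of d-separation are used. The first concerns walks, which may repeat nodes and arcs. A walk is *active* given $Z$ if every head to head visit is to a node in $Z$ and every other visit, the ends included, is to a node outside $Z$. Then $I(X,Z,Y)$ holds if and only if no walk from $X$ to $Y$ is active given $Z$ [Lauritzen and Sadeghi, 2018].

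For the second, let the *family* of a node consist of the node and its parents. Take the least ancestral set containing $XYZ$, and join two nodes whenever they lie together in the family of one of its members. Then $I(X,Z,Y)$ holds if and only if every path from $X$ to $Y$ in this undirected graph meets $Z$ [Lauritzen et al., 1990]. Call $(X',Y')$ a *split* if the family of each node of $X'Y'$ lies within $X'$ or within $Y'$. The criterion becomes

$$I(X,Z,Y)\iff \text{some split }(X',Y')\text{ has } X\subseteq X',\ Y\subseteq Y',\ X'\cap Y'=Z. \tag{1}$$

Indeed, for such a split $X'Y'$ is ancestral and no edge joins $X'-Z$ to $Y'-Z$. Conversely, let $X'$ consist of $Z$ and the nodes reachable from $X-Z$ without meeting $Z$, and let $Y'$ consist of $Z$ and the remaining nodes of the undirected graph. A similar reformulation appears in [Henson, Lal and Pusey, 2014].

**Lemma 1:** Every diagram satisfies Tables 1 and 2.

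**Proof:** Table 1, composition, intersection and weak transitivity are known [Pearl, 1988; Verma and Pearl, 1988].

Suppose the conclusion of collision fails, and take a shortest walk from $X$ to $Y$ which is active given $ZVW$. It has no inner node in $XY$. If it visits $W$, then its part up to the first such visit is active given $ZYV$, against the second premise. In the same way the third premise excludes a visit to $V$. The walk is therefore active given $Z$, against the first premise.

For exchange, take a shortest walk from $X$ to $Y$ which is active given $ZTW$. Again no inner node is in $XY$. If it visits both $T$ and $VW$, then some part of it runs between $T$ and $VW$ with no inner node in $TVW$, and that part is active given $XYZ$. If it avoids $VW$, it is active given $ZTV$. If it avoids $T$, it is active given $ZW$. Each case contradicts a premise.

Let $B$ be ancestral. Whenever $(X',Y')$ is a split, so is $(X'\cap B,Y'\cap B)$, and so $B$ is self-contained by (1). Any two ancestral sets form a split and are thus orthogonal. By (1), the two sides of a maximal statement form a split, so its support is ancestral. Hence all ancestral sets are initial. Extension follows, since in a finite model every true statement extends to a maximal one. For ordering, fix a topological order, let $s$ be the last node of $K$, and let $B$ consist of all nodes before $s$. □

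**Lemma 2:** In a model of the Horn axioms, suppose $A\perp C$ and $B\perp C$. Then $AB\perp C$. If $A$ is self-contained, then also $(A\cap B)\perp C$. Self-contained sets are closed under finite intersection, and so are initial sets.

**Proof:** Weak union gives $I(A,AB\cap C,C)$ and $I(B,AB\cap C,C)$, and composition yields the first claim. Restricting $B\perp C$ to $A$ gives $I(A\cap B,\,A\cap B\cap C,\,A\cap C)$. Decomposing $A\perp C$ gives $I(A\cap B,\,A\cap C,\,C)$. Contraction yields the second claim. Restriction to an intersection can be done one set at a time, which together with the second claim proves the rest. □

The difficulty in proving completeness is that a law mentions finitely many sets, but the cells into which they cut the universe need not behave like nodes. A cell may violate weak transitivity, and the cells may admit no acyclic order. The next two lemmas describe the structure which remains and turn it into a diagram.

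Let $M$ be a model of the Horn axioms on the subsets of a finite set $N$. A *frame* for $M$ is a collection $\mathcal A$ of self-contained, pairwise orthogonal sets, with $N\in\mathcal A$. For $v\in N$ let $C(v)$ be the intersection of the members of $\mathcal A$ which contain $v$. Thus $u\in C(v)$ if and only if $C(u)\subseteq C(v)$. By repeated use of Lemma 2, each $C(v)$ is self-contained and is orthogonal to every union of sets $C(u)$.

A *clique of $v$* is a set $F$ with $v\in F\subseteq C(v)$ such that $I(u,C(v)-uw,w)$ is false for all distinct $u,w\in F$. In particular $\{v\}$ is a clique of $v$. A pair $(X,Y)$ *splits the frame* if every clique of every $v\in XY$ lies within $X$ or within $Y$.

**Lemma 3:** If $X\perp Y$ and $XY\in\mathcal A$, then $(X,Y)$ splits the frame. Conversely, every pair $(X,Y)$ which splits the frame satisfies $X\perp Y$.

**Proof:** For the first claim, let $F$ be a clique of $v\in XY$, so that $F\subseteq C(v)\subseteq XY$. If $F$ lies in neither side, it contains some $u\in X-Y$ and $w\in Y-X$. Restricting $X\perp Y$ to $C(v)$ and applying weak union gives $I(u,C(v)-uw,w)$, a contradiction.

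The converse uses the following consequence of repeated intersection [Pearl and Paz, 1985]. For disjoint $A,B\subseteq G$,

$$\text{if } I(a,G-ab,b)\text{ for all } a\in A,\ b\in B,\text{ then } I(A,G-AB,B). \tag{2}$$

Call a set *closed* if it contains every clique of each of its members. It suffices to prove the following.

*If $S$ is closed, and distinct $u,w\in S$ lie together in no clique of a member of $S$, then $I(u,S-uw,w)$.*

For if $(X,Y)$ splits the frame, this applies to $S=XY$, $u\in X-Y$ and $w\in Y-X$, and (2) gives $X\perp Y$.

The proof is by induction on $|S|$. Write $\mathrm{pa}(t)$ for the set of $x\ne t$ such that $\{x,t\}$ is a clique of $t$. Let $C$ be maximal under inclusion among the sets $C(v)$ with $v\in S$, and put

$$T=\{t\in S: C(t)=C\},\qquad R=S-T,\qquad E=\bigcup_{r\in R}C(r).$$

Maximality gives $E\cap T=\emptyset$. Hence $R=S\cap E$, and $R$ is closed. Also $S\subseteq CE$.

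Let $t\in T$. By (2), $I(t,\mathrm{pa}(t),C-t-\mathrm{pa}(t))$. Since $C\perp E$ and $t\notin E$, weak union gives $I(t,C-t,E)$. Contraction, followed by decomposition and weak union, now gives

$$I(t,G-tx,x)\quad\text{whenever } \{t\}\cup\mathrm{pa}(t)\subseteq G\subseteq CE\ \text{ and }\ x\in G-t-\mathrm{pa}(t). \tag{3}$$

If $u$ or $w$ is in $T$, then (3) with $G=S$ is the desired statement. Otherwise both are in $R$, and induction gives $I(u,R-uw,w)$. Two cases remain.

(No common child) Suppose no $t\in T$ has both $u$ and $w$ in $\mathrm{pa}(t)$. Let $V=\{t\in T:u\in\mathrm{pa}(t)\}$ and $W=T-V$. By (3) and (2) with $G=S$, both $I(u,S-uW,W)$ and $I(w,S-wV,V)$ hold. Collision with $X=u$, $Y=w$ and $Z=R-uw$ yields $I(u,S-uw,w)$.

(A common child) Suppose $u,w\in\mathrm{pa}(t)$ for some $t\in T$. Since $\{u,w,t\}$ is not a clique of $t$, the statement $I(u,C-uw,w)$ holds. Let

$$P=\Big(\bigcup_{t'\in T}\mathrm{pa}(t')\Big)-T,\qquad Z=P-uw,\qquad V=C-TP,\qquad W=R-P.$$

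Then $u,w\in P\subseteq R\cap C$. By (3) and (2) with $G=CE$, the statement $I(T,P,CE-TP)$ holds, and hence so does $I(T,uwZ,VW)$. Moreover $ZTV=C-uw$ and $ZW=R-uw$. All three premises of exchange therefore hold with $X=u$ and $Y=w$. Its conclusion is $I(u,S-uw,w)$. □

It is known that a variable which violates weak transitivity can be represented by several nodes with different parents [Parviainen and Kaski, 2017; Faller and Janzing, 2025]. The next construction does this once for each clique. It then repeats the nodes in many levels, which removes the cycles without creating new ways to satisfy a given positive formula.

**Lemma 4:** Let $M$ and $\mathcal A$ be as above, and let $K\subseteq N$. Suppose that for each $s\in K$ weak transitivity holds at $s$, and there is a set $B$ with $s\notin B$ and $B,Bs\in\mathcal A$. Then for each $m$ there are a diagram $D$ and a map $\pi$ from its nodes onto $N$ such that:

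1. Each element of $K$ has exactly one preimage.
2. If $X\perp Y$ in $M$ and $XY\in\mathcal A$, then $\pi^{-1}X\perp\pi^{-1}Y$ in $D$.
3. For any list of at most $m$ statements $I(X_k,Z_k,Y_k)$ true in $D$, there is a map $\rho$ from $N$ to the nodes, with $\pi\rho$ the identity, such that every $I(\rho^{-1}X_k,\rho^{-1}Z_k,\rho^{-1}Y_k)$ is true in $M$.

**Proof:** (The elements of $K$) Let $s\in K$, with $B$ as given. Then $C(s)\cap B=C(s)-s$. Any $u\in C(s)-s$ has $C(u)\subseteq B$, so no element other than $s$ has $C(u)=C(s)$.

Further, $F_s=\{s\}\cup\mathrm{pa}(s)$ is a clique of $s$. Otherwise there are distinct $u,w\in\mathrm{pa}(s)$ with $I(u,Zs,w)$, where $Z=C(s)-uws$. Restriction to $B$ gives $I(u,Z,w)$. By weak transitivity, after interchanging $u$ and $w$ if necessary, $I(u,Z,s)$ holds. Composition and weak union give $I(u,Zw,s)$, contrary to $u\in\mathrm{pa}(s)$. Clearly $F_s$ contains every clique of $s$.

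(Construction) Let $n$ be the number of pairs $(v,F)$ with $v\notin K$ and $F$ a clique of $v$. The nodes of $D$ are the elements of $K$ and the triples $(v,F,i)$, where $(v,F)$ is such a pair and the *level* $i$ runs from $1$ to $4^{mn}+1$. For $p=(v,F,i)$ put $\pi(p)=v$ and $F(p)=F$. For $s\in K$ put $\pi(s)=s$ and $F(s)=F_s$. Draw an arc $p\to q$ when $\pi(p)\in F(q)$ and one of the following holds:

- $C(\pi(p))$ is a proper subset of $C(\pi(q))$;
- these two sets are equal, both nodes are triples, and $p$ has the lower level.

Along an arc, either the set $C$ grows, or it stays fixed and the level grows. Thus $D$ is acyclic. Part 1 is immediate.

(Part 2) The map $\pi$ sends the family of a node $q$ into $F(q)$, which is a clique of $\pi(q)$. By Lemma 3, $(X,Y)$ splits the frame. Hence $(\pi^{-1}X,\pi^{-1}Y)$ is a split of $D$, and (1) applies.

(Part 3) Choose a split $(X_k',Y_k')$ for each statement as in (1). The memberships of the $n$ nodes of one level in these sets form one of at most $4^{mn}$ patterns. So there are levels $i<j$ such that $(v,F,i)$ and $(v,F,j)$ always belong to the same sets $X_k'$ and $Y_k'$. Put $\rho(s)=s$ for $s\in K$, and $\rho(v)=(v,\{v\},i)$ for $v\notin K$.

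Fix $k$ and let $A=X_k'Y_k'$, an ancestral set. Suppose $\rho(v)\in A$ and $F$ is a clique of $v$. The claim is that $\rho(F)$ lies in the family of some node of $A$. If $v\in K$, the node $v$ itself serves, since $F\subseteq F_v$ and each $u\in F-v$ has $C(u)$ properly contained in $C(v)$.

If $v\notin K$, then $(v,\{v\},j)\in A$ by the choice of levels. Its parent $(v,F,i)$ is then in $A$, and so $q=(v,F,j)$ is in $A$. Let $u\in F$. Either $C(u)$ is properly contained in $C(v)$, or the two are equal, in which case $u\notin K$ and $\rho(u)$ has level $i<j$. In both cases $\rho(u)\to q$. This proves the claim.

It follows that $\rho(F)$ lies within $X_k'$ or within $Y_k'$. Thus $(\rho^{-1}X_k',\rho^{-1}Y_k')$ splits the frame. Lemma 3 gives $I(\rho^{-1}X_k',\rho^{-1}Z_k,\rho^{-1}Y_k')$, and decomposition completes the proof. □

**Theorem 1:** A law is valid if and only if it is derivable from Tables 1 and 2. A valid law without singleton variables is derivable from the Horn axioms and extension alone. Moreover, a finite model satisfies Tables 1 and 2 if and only if it is the d-separation model of a diagram on the same variables.

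**Proof:** Soundness is Lemma 1. For completeness, suppose a law fails, at certain values of its variables, in a model $M^*$ of the axioms. A diagram will be found in which it also fails. Since $\exists$ distributes over $\vee$, each positive formula of the law may be assumed to be an existentially quantified conjunction of statements and equations.

(A finite frame) Choose witnesses for those positive formulas which are true in $M^*$. This produces finitely many true statements. Apply extension to each, obtaining maximal statements $I(X_k',Z_k,Y_k')$ with initial supports.

Let $K$ be the union of the values of the singleton variables, and let $h$ be the number of distinct values. Put $K_h=K$ and $B_{h+1}=U$, which is initial. For $r=h,\dots,1$, apply ordering to $K_r$, obtaining $s_r$ and $B$, and put

$$B_r=B\cap B_{r+1},\qquad K_{r-1}=K_r-s_r.$$

Inductively $K_r\subseteq B_{r+1}$, so $B_rs_r=Bs_r\cap B_{r+1}$. By Lemma 2,

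$$B_1\subset B_1s_1\subseteq B_2\subset B_2s_2\subseteq\dots\subseteq U$$

is a chain of initial sets. Let $\mathcal A$ consist of this chain and the supports $X_k'Y_k'$. Nested sets are orthogonal by reflexivity, and initial sets are orthogonal to supports by definition. So the members of $\mathcal A$ are self-contained and pairwise orthogonal.

The values, the witnesses, the sets $X_k',Y_k'$ and the chain generate a finite subalgebra. Identify it with the subsets of its set $N$ of atoms, and let $M$ be the model which $M^*$ induces on it. The Horn axioms and self-containment are universal conditions, so they persist in $M$, and $\mathcal A$ is a frame. Each $s_r$ is an atom of $M^*$, so it is an element of $N$ at which weak transitivity holds. Take $D$ and $\pi$ from Lemma 4, with $m$ the number of statements occurring in the law.

(Transfer) Give each variable whose value was $X$ the value $\pi^{-1}X$ in $D$. By part 1 of the lemma, singleton variables receive singletons.

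A positive formula which was true in $M^*$ is true in $D$, with the preimages of its witnesses. Its equations persist because $\pi^{-1}$ preserves the Boolean operations. Its statements persist by part 2 and decomposition.

Conversely, suppose one of the positive formulas is true in $D$. Choose witnesses there, and apply part 3 to the resulting statements. The map $\rho^{-1}$ preserves the Boolean operations and these statements, and it sends each $\pi^{-1}X$ back to $X$. Hence the formula is true in $M$, and so in $M^*$.

Every positive formula of the law thus has the same truth value in $D$ as in $M^*$, and the law fails in $D$. If there are no singleton variables, then $K=\emptyset$, and neither ordering nor weak transitivity was used.

(Finite models) If $M^*$ is finite, perform the same construction with $K=U$ and with all true statements of $M^*$, taking $m=1$. Then $M=M^*$, the map $\pi$ is a bijection, and $\rho$ must be its inverse. Parts 2 and 3 show that $D$ and $M^*$ satisfy the same statements. □

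In particular, the chordality axiom of [Verma and Pearl, 1988] is derivable. Since both derivations and diagrams can be enumerated, the theorem also provides a test for the validity of any law.

## INFLUENCE DIAGRAM ENTAILMENT

Entailment between two diagrams on the same nodes is well understood. The local conditions proposed in [Verma and Pearl, 1988] are necessary but not sufficient [Kočka, Bouckaert and Studený, 2001], and an exact description by arc additions and reversals is given in [Chickering, 2002]. The membership problem asks more generally for the consequences of an arbitrary list of statements.

Let $\Sigma$ be a finite list of statements and equations in upper case variables, and let $\varphi$ be a positive formula whose free variables are among these. Say that $\Sigma$ *entails* $\varphi$ if $\varphi$ holds in every diagram under every assignment which satisfies $\Sigma$. For instance, $\Sigma$ may collect the d-separations of several diagrams whose nodes stand for different, possibly overlapping, groups of nodes of one unknown diagram.

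The following procedure uses extension once for each premise and never splits into cases.

1. For the $k$th statement $I(X_k,Z_k,Y_k)$ of $\Sigma$, introduce new variables $P_k,Q_k$ and the equations $X_k\subseteq P_k$, $Y_k\subseteq Q_k$ and $P_k\cap Q_k=Z_k$.
2. Let $N$ be the set of 0-1 assignments to the old and new variables which satisfy all the equations. Let each variable denote the set of assignments which give it the value 1.
3. Start from the statements $P_k\perp Q_k$ and $P_kQ_k\perp P_lQ_l$, for all $k$ and $l$. Close this list under restriction to each $P_kQ_k$ and under the Horn axioms other than relative disjunction.

Since $N$ is finite the procedure terminates. Call the resulting model $M_\Sigma$.

**Theorem 2:** For $\Sigma$ and $\varphi$ as above, $\Sigma$ entails $\varphi$ if and only if $\varphi$ holds in $M_\Sigma$.

**Proof:** Suppose $\varphi$ holds in $M_\Sigma$, and take a diagram and an assignment which satisfy $\Sigma$. Let $P_k,Q_k$ be the sides of any maximal extension of the $k$th statement. The memberships of a node in the old and new sets determine an element of $N$. Call this map $\tau$. By Lemma 1 and its proof, the triples whose preimages under $\tau$ are d-separations include the starting statements and are closed under all the rules of step 3. So $\tau^{-1}$ preserves the statements of $M_\Sigma$, as well as the Boolean operations, and therefore preserves $\varphi$.

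Now suppose $\Sigma$ entails $\varphi$. The starting statements obey relative disjunction, and each rule of step 3 preserves it. Hence $M_\Sigma$ satisfies all the Horn axioms, and the sets $P_kQ_k$ together with $N$ form a frame. Apply Lemma 4 with $K=\emptyset$ and with $m$ the number of statements in $\varphi$. By part 2, the preimages of the variables satisfy $\Sigma$ in $D$. They therefore satisfy $\varphi$, and part 3 carries $\varphi$ back to $M_\Sigma$. □

The theorem and the first half of its proof give the following.

**Corollary:** If $\Sigma$ entails a disjunction of positive formulas, then it entails one of them. If $\Sigma$ entails $\exists S\,\psi$ with $\psi$ positive, then there is a Boolean term in the original variables and the $P_k,Q_k$ which supplies a suitable $S$ in every diagram satisfying $\Sigma$, whichever maximal extensions are chosen.

The procedure is not meant to be efficient, as $N$ may be exponentially large.

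## APPLICATIONS

Hidden variables and selection need no further axioms. Let $O$ and $H$ be disjoint sets, the observed and the selected nodes. In a given law, replace $U$ by $O$, confine every variable to $O$, and replace each $I(X,Z,Y)$ by $I(X,ZH,Y)$. Since $S\subseteq O$ is an equation, the result is again a law. The models obtained from diagrams in this way are exactly those of ancestral graphs [Richardson and Spirtes, 2002]. By Theorem 1, a law holds in all ancestral graphs if and only if its translation is derivable.

Theorem 2 identifies the dependency models which arise when the nodes of a diagram are partitioned into groups, the setting of [Parviainen and Kaski, 2017]. Given a finite semi-graphoid, take one set variable for each of its elements. Let $\Sigma$ list its statements, together with equations saying that these sets partition $U$. The semi-graphoid arises by grouping if and only if $M_\Sigma$ has no further statement among the unions of these sets. Necessity follows from Theorem 2. For sufficiency, the diagram which Lemma 4 builds from $M_\Sigma$ with $m=1$ satisfies $\Sigma$ by part 2, and no further statement about the groups by part 3.

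Separation in an undirected graph satisfies the Horn axioms and extension. Collision and exchange hold because a separator can always be enlarged, and every maximal statement has support $U$. Hence every valid law without singleton variables holds in all finite undirected graphs, chordal or not, even when the law asserts the existence of separators.

Some restriction on the form of a law is unavoidable. Call a sentence ∀∃ if it consists of universal quantifiers, then existential quantifiers, then a quantifier-free formula, with variables of both kinds and negations allowed throughout.

**Theorem 3:** The ∀∃ sentences which hold in every diagram are not recursively enumerable. Hence no recursively enumerable set of sound axioms derives all of them.

**Proof:** It is undecidable whether equations $u_1=v_1,\dots,u_r=v_r$ between words in $n$ letters imply an equation $u=v$ in all finite semigroups [Gurevich, 1966]. Finite counterexamples can be enumerated, so the true implications cannot. By Cayley's representation, an implication fails exactly when it fails for some maps $f_1,\dots,f_n$ of a finite set into itself.

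Write $x\sim y$ for $\neg I(x,\emptyset,y)$. Let $\mathrm{Fun}(A,B)$ be the universal formula saying that every $x\subseteq A$ satisfies $\neg I(x,\emptyset,B)$, and that $x\sim y$ and $x\sim y'$ imply $y=y'$ whenever $x\subseteq A$ and $y,y'\subseteq B$. In a diagram it says that $\sim$ defines a map from $A$ to $B$. Thus $\mathrm{Fun}(P,F_i)$, $\mathrm{Fun}(F_i,G_i)$ and $\mathrm{Fun}(G_i,P)$ define a composite map $f_i$ of $P$ into itself.

An equation between two words in these maps is also a universal formula. It says that any two $\sim$-chains which start at the same node of $P$, and pass through the sets spelled out by the two words, end at the same node.

Consider the sentence saying that, for all $P,F_i,G_i$, the $3n$ formulas $\mathrm{Fun}$ and the equations $u_k=v_k$ imply $u=v$. Its premises and conclusion are universal, so it can be put in ∀∃ form. It holds in every diagram if the semigroup implication is true.

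Conversely, let maps $f_i$ on a finite set $P$ refute the implication. Take disjoint copies $F_i=\{p_i:p\in P\}$ and $G_i=\{p_i':p\in P\}$ of $P$. Give each of the pairs $\{p,p_i\}$, $\{p_i,p_i'\}$ and $\{p_i',f_i(p)\}$ a new common parent, and draw no other arcs. Among the nodes of $P$ and its copies, these are the only distinct pairs related by $\sim$. The sentence therefore fails in this diagram. An enumeration of the valid ∀∃ sentences would thus enumerate the true implications. □

Theorems 1 and 3 do not settle the intermediate case in which the existential quantifiers of a positive formula may range over singletons. Nor do the axioms cover diagrams with deterministic nodes, where relative disjunction and intersection can fail.
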